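\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\InvGamma}{InvGamma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\No}{N}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathcal P}
\newcommand{\X}{\mathbf X}
\newcommand{\E}{\mathbf E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}

\title{Horseshoe MCMC Revisited: Short Proofs of Convergence\\
and Approximation Guarantees for a Scalable Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The horseshoe is a standard prior for sparse regression. Johndrow, Orenstein
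and Bhattacharya introduced a blocked Metropolis-within-Gibbs sampler for its
posterior and proved that the sampler is geometrically ergodic. We give a short,
self-contained proof of their theorem, with the same Lyapunov function, the same
range of exponents, and the same one-step contraction in weighted total
variation. The proof uses three elementary moment bounds and a compactness
argument. It needs no hypergeometric or incomplete gamma functions, no Woodbury
identity, and no coordinatewise control of ridge estimates. We also give a short
proof of their error bound for the thresholded sampler, and show how to remove
the truncation of the local scales while keeping the Metropolis step.
\end{abstract}

\section{Introduction}
In genetic association studies and similar problems, a response is regressed on
far more predictors than there are observations, and few of the predictors are
expected to matter. Given a response $z\in\R^N$ and an $N\times p$ design $W$,
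the Gaussian linear model is
\begin{equation}\label{eq:lik}
z\mid\beta,\sigma^2\sim\No(W\beta,\sigma^2I_N).
\end{equation}
The horseshoe prior \cite{CPS} expresses sparsity through a global precision
$\xi$ and local precisions $\eta_j$. We use the truncated form
\begin{equation}\label{eq:prior}
\begin{gathered}
\beta_j\mid\sigma^2,\xi,\eta\stackrel{ind}{\sim}
\No\Big(0,\frac{\sigma^2}{\xi\eta_j}\Big),\qquad
\sigma^2\sim\InvGamma(\omega/2,\omega/2),\\
p(\eta_j)\propto\frac{\ind\{\eta_j>b\}}{\sqrt{\eta_j}\,(1+\eta_j)},\qquad
p(\xi)\propto\frac{\ind\{a_\xi\le\xi\le b_\xi\}}{\sqrt\xi\,(1+\xi)},
\end{gathered}
\end{equation}
where $\sigma^2,\xi,\eta_1,\dots,\eta_p$ are independent, $\omega>0$, $b\ge0$ and
$0<a_\xi<b_\xi<\infty$.

Johndrow, Orenstein and Bhattacharya \cite{JOB} proposed an exact sampler for
this posterior and a cheaper approximation to it. Their main convergence result
\cite[Theorem 3.5]{JOB} gives an explicit Lyapunov function for the exact
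sampler and establishes geometric ergodicity when $b>0$. The proof expresses
Gaussian moments through a confluent hypergeometric function, estimates a ratio
of incomplete gamma functions in two regimes, and treats the remaining terms by
separate matrix calculations.

That theorem followed results for the Bayesian Lasso \cite{KH} and for the
Normal-Gamma and Dirichlet-Laplace priors \cite{PK}, and it has since been
extended. The closest work is that of Biswas, Bhattacharya, Jacob and Johndrow
\cite{BBJJ}, who allow $b=0$ and half-$t$ local scales. They use a uniform bound
on ridge estimates and moment results involving confluent hypergeometric
functions of the second kind, and they replace the Metropolis update of $\xi$ by
an exact draw. Bhattacharya, Khare and Pal \cite{BKP} and Hamura \cite{Ham} relax
the truncation of $\xi$, for different samplers and by longer drift
calculations. Nishimura and Suchard \cite{NS} study logistic regression with
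regularized shrinkage priors, and isolate a general moment inequality that
explains why such chains escape from the spike at zero.

Here, we prove the theorem of \cite{JOB} with much less calculation. Like these
authors, we use drift and minorization; the savings are in the verification.
First, every term of the Lyapunov function that grows with $\beta$ is absorbed
into the quadratic form in the exponent of the Gaussian update, whose mean is
bounded at once. Second, shifting the local precision by a constant gives the
moment bound we need, for all parameter values simultaneously. Third,
minorization requires no estimate, because the density of an accepted move is
positive and continuous in the starting point. The complete proof consists of
Appendices \ref{app:prelim} and \ref{app:main} together with Harris' theorem,
whose short proof we include.

We then give two supplements, neither of which is used in the main proof. One
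recovers geometric ergodicity for $b=0$, as in \cite{BBJJ}, with the Metropolis
step retained. The other is a short proof of the guarantee for the approximate
sampler \cite[Theorem 3.13]{JOB}.

\section{Algorithms}
We recall the two samplers of \cite{JOB}. Both act on states
$x=(\eta,\xi,\sigma^2,\beta)$ in
\[
\X=(b,\infty)^p\times[a_\xi,b_\xi]\times(0,\infty)\times(\R\setminus\{0\})^p .
\]
A tilde marks the state before an update. Throughout,
\[
u=\beta/\sigma,\qquad y=z/\sigma,\qquad m_j=\xi u_j^2/2,\qquad k=(N+\omega)/2 .
\]

\subsection{Exact Algorithm}
Put $D=\diag(\eta_j^{-1})$ and $A=W'W+\xi D^{-1}$. For $t,m>0$, let
\begin{gather*}
M_t=I_N+t^{-1}WDW',\qquad B_t=\omega+z'M_t^{-1}z,\\
g(t)=|M_t|^{-1/2}B_t^{-k}\,\frac{\sqrt t}{1+t}\,\ind\{a_\xi\le t\le b_\xi\},
\qquad
f_m(t)=\frac{e^{-mt}\,\ind\{t>b\}}{Z(m)\,(1+t)},
\end{gather*}
where $Z(m)$ makes $f_m$ a probability density. For a fixed proposal variance
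$s>0$, the kernel $\P$ moves from $\tilde x$ to $x$ as follows.
\begin{enumerate}
\item Draw $\eta_j\sim f_{\tilde m_j}$ independently for $j=1,\dots,p$.
\item Draw $\log\xi^*\sim\No(\log\tilde\xi,s)$. Set $\xi=\xi^*$ with probability
$1\wedge\{g(\xi^*)/g(\tilde\xi)\}$, and $\xi=\tilde\xi$ otherwise.
\item Draw $\sigma^2\sim\InvGamma(k,B_\xi/2)$.
\item Draw $u\sim\No(A^{-1}W'y,A^{-1})$ and set $\beta=\sigma u$.
\end{enumerate}
Step 1 is a Gibbs update, and steps 2--4 preserve the posterior law of
$(\xi,\sigma^2,\beta)$ given $\eta$. The posterior is therefore invariant.

\subsection{Approximate Algorithm}
Fix $\delta>0$. Once $\eta$ and $\xi^*$ are drawn, define the active set
\[
S=\{j:\xi_{\max}^{-1}\eta_j^{-1}>\delta\},\qquad
\xi_{\max}=\max(\tilde\xi,\xi^*),
\]
and let $D_\delta=\diag(\eta_j^{-1}\ind\{j\in S\})$. Define $M_{t,\delta}$,
$B_{t,\delta}$ and $g_\delta$ by substituting $D_\delta$ for $D$. The kernel
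$\P_\delta$, written $\P_\epsilon$ in \cite{JOB}, uses these quantities in steps
2 and 3. In step 4 it draws $v\sim\No(0,\xi^{-1}D)$ and $\zeta\sim\No(0,I_N)$
independently and sets
\begin{equation}\label{eq:approx}
u=v+\xi^{-1}D_\delta W'M_{\xi,\delta}^{-1}(y-Wv-\zeta).
\end{equation}
Without thresholding, this is the method of \cite{BCM} for carrying out step 4.

As noted in \cite[Section 2.2]{JOB}, the inactive block $u_{S^c}=v_{S^c}$ is drawn
from its prior. We add the observation that this is the only error in
\eqref{eq:approx}. Write $W_S$ for the columns of $W$ indexed by $S$, and put
$w=W_{S^c}u_{S^c}$.

\begin{lemma}\label{lem:block}
Under both step 4 and \eqref{eq:approx}, the law of $u_S$ given $u_{S^c}$ is
$\No\big(A_{SS}^{-1}W_S'(y-w),A_{SS}^{-1}\big)$.
\end{lemma}
\begin{proof}
For step 4 this is Gaussian conditioning. For \eqref{eq:approx}, multiply the
active block by $A_{SS}$ and use $\xi^{-1}A_{SS}D_{SS}W_S'=W_S'M_{\xi,\delta}$ to
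get
\[
A_{SS}u_S=W_S'(y-w)+\big(\xi D_{SS}^{-1}v_S-W_S'\zeta\big).
\]
The last term has law $\No(0,A_{SS})$ and is independent of $v_{S^c}$.
\end{proof}

\section{Theoretical results}
We state the convergence theorem first and the approximation theorem second.
Proofs specific to the horseshoe are in the appendix.

\subsection{Exact algorithm}
Let $\P$ be a Markov kernel on a measurable space $\X$, and let
$V:\X\to[0,\infty)$ be measurable. As in \cite{HM,JOB}, we compare probability
measures using
\[
d_\theta(\nu_1,\nu_2)=\int(1+\theta V)\,d|\nu_1-\nu_2|,\qquad\theta>0 .
\]
We call $V$ a Lyapunov function if it satisfies the first of the following two
conditions.

\begin{assumption}\label{ass:drift}
For some $\gamma\in(0,1)$ and $K>0$, we have $\P V\le\gamma V+K$.
\end{assumption}

\begin{assumption}\label{ass:minor}
For each $R>0$, there are $\alpha\in(0,1]$ and a probability measure $\nu$ such
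that $\P(x,\cdot)\ge\alpha\nu$ whenever $V(x)\le R$.
\end{assumption}

The next result is Harris' theorem in the form due to Hairer and Mattingly
\cite{HM}. The proof condenses the argument of Ca\~nizo and Mischler
\cite[Section 3]{CM}.

\begin{theorem}\label{thm:harris}
Under Assumptions \ref{ass:drift} and \ref{ass:minor}, there are $\theta>0$ and
$\bar\alpha\in(0,1)$ such that, for all probability measures $\nu_1,\nu_2$,
\begin{equation}\label{eq:contract}
d_\theta(\nu_1\P,\nu_2\P)\le\bar\alpha\,d_\theta(\nu_1,\nu_2).
\end{equation}
\end{theorem}
\begin{proof}
Take $R=8K/(1-\gamma)$, $\mathcal S=\{V\le R\}$ and $\lambda=\nu_1-\nu_2$. The
kernel $Q(x,\cdot)=\P(x,\cdot)-\alpha\ind_{\mathcal S}(x)\nu$ is nonnegative and
has mass $1-\alpha+\alpha\ind_{\mathcal S^c}(x)$. Also,
$\lambda\P=\lambda Q-\alpha\lambda(\mathcal S^c)\nu$, because $\lambda(\X)=0$.
Using $\ind_{\mathcal S^c}\le V/R$ for the first inequality below and Assumption
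\ref{ass:drift} for the second,
\[
|\lambda\P|(1)\le(1-\alpha)|\lambda|(1)+\frac{2\alpha}{R}|\lambda|(V),\qquad
|\lambda\P|(V)\le K|\lambda|(1)+\gamma|\lambda|(V).
\]
Adding $\theta=\alpha/(2K)$ times the second to the first gives
\eqref{eq:contract} with $\bar\alpha=\max\{1-\alpha/2,(1+\gamma)/2\}$.
\end{proof}

The probability measures that integrate $V$ form a complete space under
$d_\theta$, so \eqref{eq:contract} gives an invariant $\nu^*$ with
$\nu^*(V)<\infty$ and
\[
d_\theta\big(\P^n(x,\cdot),\nu^*\big)\le
\bar\alpha^n\{2+\theta V(x)+\theta\nu^*(V)\}\qquad\text{for all }x\in\X .
\]
It follows that $\nu^*$ is the only invariant probability measure. For the exact
algorithm, it is therefore the posterior.

The main theorem is Theorem 3.5 of \cite{JOB}, together with Remark 3.6 there.

\begin{theorem}\label{thm:main}
Let $\P$ be the kernel of the exact algorithm, with $N,p,W,z$ arbitrary. Fix
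$c\in(0,1/2)$ and put
\begin{equation}\label{eq:V}
V(x)=\frac{\|W\beta\|^2}{\sigma^2}+\xi^2+\sum_{j=1}^p
\left[\frac{\sigma^{2c}}{|\beta_j|^{2c}}
+\frac{\eta_j^c|\beta_j|^c}{\sigma^c}+\eta_j^c\right].
\end{equation}
\begin{enumerate}
\item For every $b\ge0$, $V$ is a Lyapunov function of $\P$. Moreover, $\gamma$
can be taken arbitrarily small.
\item If $b>0$, or if $W$ has rank $p$, then $\P$ satisfies \eqref{eq:contract}
for some $\theta>0$ and $\bar\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The conditions $c>0$ and $0<a_\xi<b_\xi<\infty$ are stated in \cite{JOB} in the
course of the proof (Appendix C.1). Neither bound on $\xi$ can be dropped. If
$a_\xi=0$, letting $\tilde\xi\to0$ with the other coordinates fixed keeps $V$
bounded, while the new $\eta_j$ tends to infinity in probability and so
$\P V\to\infty$. If $b_\xi=\infty$, the posterior density of $\xi$ decays like
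$\xi^{-3/2}$, so $V$ is not integrable and cannot be a Lyapunov function.
\end{remark}

The reason for part 1 is simple. Step 4 turns $\eta_j^c$ into $|u_j|^{-2c}$ at
the cost of a constant factor. Step 1 turns $|u_j|^{-2c}$ back into $\eta_j^c$
with an arbitrarily small factor, up to an additive constant, because
$\int_b^\infty dt/(1+t)$ diverges. Thus none of the Gaussian moments has to be
computed exactly.

When $b=0$ and $W$ has a nontrivial kernel, $u$ is unbounded on large sublevel
sets of $V$. Following \cite{BBJJ}, we remedy this by adding a positive power of
$m_j$.

\begin{proposition}\label{prop:untrunc}
For every $b\ge0$ and every $W$, the exact algorithm satisfies
\eqref{eq:contract} with $V$ replaced by $V+\sum_jm_j^{1/4}$.
\end{proposition}

\subsection{Perturbation bounds}
Write $\|\nu_1-\nu_2\|_{\TV}=\sup_E|\nu_1(E)-\nu_2(E)|$, and let $\|W\|_F$ be the
Frobenius norm. The following is Theorem 3.13 of \cite{JOB}, with an explicit
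bound valid for every $\delta$.

\begin{theorem}\label{thm:approx}
Let $b\ge0$, $\delta>0$ and $\bar\kappa=2e^{s/2}\|W\|_F^2\,\delta$.
\begin{enumerate}
\item Both parts of Theorem \ref{thm:main} hold with $\P_\delta$ in place of
$\P$.
\item For every $x\in\X$,
\[
\|\P(x,\cdot)-\P_\delta(x,\cdot)\|_{\TV}\le
\frac12\sqrt{\bar\kappa\Big(1+\frac{N+\omega}{\omega}\|z\|^2\Big)}
+\Big(\frac{3N}2+\omega\Big)\bar\kappa .
\]
\end{enumerate}
\end{theorem}

The proof in \cite{JOB} expands the difference between two $p\times p$ covariance
matrices and bounds the resulting terms one at a time. Lemma \ref{lem:block}
makes this unnecessary, since it leaves only the prior and posterior of the
inactive block to be compared.

\section{Discussion}
The half-Cauchy form of the local prior enters the drift calculation only through
Lemma \ref{lem:local}. The update of $\xi$ matters only in that it stays in a
compact interval and has a positive, continuous density for accepted moves.
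Consequently, the proof applies unchanged when $\xi$ is drawn exactly given
$\eta$. The argument is qualitative: like the original, it gives no useful
dependence of $\bar\alpha$ on $N$ and $p$. It also does not cover the untruncated
global scales treated for other samplers in \cite{BKP,Ham}.

\appendix
\section{Preliminaries}\label{app:prelim}
Fix $c\in(0,1/2)$. We need one lemma for step 1 and one for step 4. Inequalities
of the first type are used in \cite{JOB,BBJJ} and, for general local priors, in
\cite[Proposition 3.4]{NS}. The simplification here is the shift by $T$.

\begin{lemma}\label{lem:local}
Let $T>b$ and $L_T=\int_b^T dt/(1+t)$. For every $m>0$,
\[
\int t^cf_m(t)\,dt\le T^c+\frac{\Gamma(c)}{L_T}\,m^{-c}.
\]
\end{lemma}
\begin{proof}
Since $Z(m)\ge e^{-mT}L_T$, we have $f_m(T+t)\le e^{-mt}/(tL_T)$ for $t>0$. Now
use $t^c\le T^c+(t-T)_+^c$ and $\int_0^\infty t^{c-1}e^{-mt}dt=\Gamma(c)m^{-c}$.
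\end{proof}

The next lemma records two standard Gaussian facts. Keeping the likelihood and
prior quadratic forms together is in the spirit of \cite{KH}, and a sharper
negative moment bound is \cite[Proposition A1]{PK}.

\begin{lemma}\label{lem:gauss}
Let $A=W'W+\Lambda$ with $\Lambda$ positive definite, and let
$u\sim\No(\mu,A^{-1})$ with $\mu=A^{-1}W'y$. Then
\[
\E(u'Au)\le p+\|y\|^2,\qquad
\E|u_j|^{-2c}\le\Big(1+\frac1{1-2c}\Big)A_{jj}^c .
\]
\end{lemma}
\begin{proof}
We have $\E(u'Au)=p+\mu'A\mu$ and $\mu'A\mu=y'W\mu\le\|y\|(\mu'A\mu)^{1/2}$, which
gives the first bound. Given the other coordinates, $A_{jj}^{1/2}u_j$ is Gaussian
with variance one, so its density is at most $1/2$. Hence
$\E|A_{jj}^{1/2}u_j|^{-2c}\le1+\frac12\int_{-1}^1|t|^{-2c}dt$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
The constants $C_i$ depend only on $W,z,\omega,a_\xi,b_\xi$ and $c$.

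\subsection{Lyapunov condition}
Considering $|u_j|\le1$ and $|u_j|>1$ separately gives
$\eta_j^c|u_j|^c\le\eta_j^c+1+\eta_ju_j^2$. Since
$u'Au=\|Wu\|^2+\xi\sum_j\eta_ju_j^2$ and $a_\xi\le\xi\le b_\xi$,
\[
V\le C_0(1+u'Au)+\sum_j\big(|u_j|^{-2c}+2\eta_j^c\big).
\]
In step 3 we have $B_\xi\ge\omega$, so
\begin{equation}\label{eq:sigma}
\E(\|y\|^2\mid\eta,\xi)=2k\|z\|^2/B_\xi\le2k\|z\|^2/\omega .
\end{equation}
Also $A_{jj}^c\le(W'W)_{jj}^c+b_\xi^c\eta_j^c$. Lemma \ref{lem:gauss} therefore
gives
\begin{equation}\label{eq:half}
\E(V\mid\eta,\xi)\le C_1\Big(1+\sum_j\eta_j^c\Big).
\end{equation}
Now apply Lemma \ref{lem:local}, noting that
$\sum_j\tilde m_j^{-c}\le(2/a_\xi)^cV(\tilde x)$:
\[
\P V(\tilde x)\le\frac{C_1\Gamma(c)(2/a_\xi)^c}{L_T}\,V(\tilde x)+C_1(1+pT^c).
\]
Since $L_T\to\infty$ as $T\to\infty$, this proves part 1.

\subsection{Minorization condition}
On $\{V\le R\}$ we have $|u_j|\ge R^{-1/(2c)}$. The vector $u$ is also bounded
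there: if $b>0$ then $|u_j|\le R^{1/c}/b$, and if $W$ has rank $p$ we use
$\|Wu\|^2\le R$. Thus $(u,\xi)$ lies in a compact set
$F\subset(\R\setminus\{0\})^p\times[a_\xi,b_\xi]$.

The part of $\P(\tilde x,\cdot)$ on which the proposal is accepted has Lebesgue
density
\begin{equation}\label{eq:q}
q(x\mid\tilde u,\tilde\xi)=
\Big\{\prod_jf_{\tilde m_j}(\eta_j)\Big\}\,
h(\xi\mid\tilde\xi)\Big\{1\wedge\frac{g(\xi)}{g(\tilde\xi)}\Big\}\,
p(\sigma^2,\beta\mid\eta,\xi),
\end{equation}
where $h$ is the log-normal proposal density and the last factor is the density
of steps 3 and 4. For each fixed $x\in\X$, this is positive and continuous in
$(\tilde u,\tilde\xi)\in F$. Hence $q_0(x)=\min_Fq(x\mid\cdot)$ is positive. It is
measurable, being an infimum over a countable dense subset of $F$. Assumption
\ref{ass:minor} thus holds with $\alpha=\int q_0$ and
$\nu(dx)=\alpha^{-1}q_0(x)\,dx$, and Theorem \ref{thm:harris} gives part 2. \qed

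\section{Proof of Proposition \ref{prop:untrunc}}
We follow the plan of \cite{BBJJ}, with simpler moment bounds. Put
$U=\sum_jm_j^{1/4}$.

First, $\|A^{-1}W'y\|\le C_2\|y\|$ uniformly in $(\eta,\xi)$. This comes from a
classical property of weighted least squares \cite{BT}. Let
$X=\binom{W}{I_p}$, $Y=\binom y0$ and $\Omega=\diag(I_N,\xi D^{-1})$, so that
$\mu=A^{-1}W'y$ solves $X'\Omega X\mu=X'\Omega Y$. Cramer's rule and the
Cauchy--Binet formula give
\[
\mu=\frac{\sum_J\det(\Omega_{JJ})\det(X_J)^2\,X_J^{-1}Y_J}
{\sum_J\det(\Omega_{JJ})\det(X_J)^2},
\]
where $J$ ranges over the sets of $p$ rows for which $X_J$ is invertible. We may
therefore take $C_2=\max_J\|X_J^{-1}\|$.

In step 4, $u_j$ has variance at most $(\xi\eta_j)^{-1}$, so
$\E|u_j-\mu_j|^{1/2}\le(\E|u_j-\mu_j|)^{1/2}\le\{2/(\pi\xi\eta_j)\}^{1/4}$.
Together with the bound on $\mu$ and \eqref{eq:sigma}, this gives
\[
\E(m_j^{1/4}\mid\eta,\xi)\le C_3+(\pi\eta_j)^{-1/4}.
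\]
The ratio $f_m(t)/e^{-(1+m)t}$ is nondecreasing on $(0,\infty)$, so $f_m$
stochastically dominates the exponential law with rate $1+m$. In step 1,
therefore, $\E\eta_j^{-1/4}\le\Gamma(3/4)(1+\tilde m_j)^{1/4}$. It follows that
\[
\P U\le\pi^{-1/4}\Gamma(3/4)\,U+C_4 .
\]
By Cauchy--Schwarz, $\Gamma(3/4)<\{\Gamma(1/2)\Gamma(1)\}^{1/2}=\pi^{1/4}$. Hence
$U$ is a Lyapunov function, and so is $V+U$. On sublevel sets of $V+U$, each
$|u_j|$ is bounded away from zero and infinity. The minorization argument of
Appendix \ref{app:main} applies, and Theorem \ref{thm:harris} finishes the proof.
\qed

\section{Proof of Theorem \ref{thm:approx}}
Put $r=\exp|\log\xi^*-\log\tilde\xi|$ and $\kappa=r\delta\|W\|_F^2$. Since
$\E r\le2e^{s/2}$, we have $\E\kappa\le\bar\kappa$ from every starting point. If
$j\notin S$ and $t\in\{\tilde\xi,\xi^*\}$, then $(t\eta_j)^{-1}\le r\delta$. For
these two values of $t$, it follows that
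\begin{equation}\label{eq:Delta}
\Delta_t:=M_t-M_{t,\delta}\succeq0,\qquad\tr\Delta_t\le\kappa,
\end{equation}
where $\succeq$ is the positive semidefinite order. Under \eqref{eq:approx}, the
vector $w=W_{S^c}u_{S^c}$ has law $\No(0,\Delta_\xi)$.

\subsection{Lyapunov and minorization conditions}
Condition on $(\eta,\xi^*,\xi,\sigma^2)$. By Lemma \ref{lem:block}, Lemma
\ref{lem:gauss} applies to $u_S$ given $u_{S^c}$, with design $W_S$ and response
$y-w$. Hence
\begin{align*}
\E(u'Au)&\le2\E(u_S'A_{SS}u_S)+2\E(u_{S^c}'A_{S^cS^c}u_{S^c})\\
&\le2\big(|S|+\E\|y-w\|^2\big)+2\big(|S^c|+\E\|w\|^2\big)
\le2(p+\|y\|^2+2\kappa).
\end{align*}
The same application gives the negative moment bound of Lemma \ref{lem:gauss} for
$j\in S$. For $j\notin S$, that bound follows from the lemma with zero design,
since $\xi\eta_j\le A_{jj}$. The upper bound in \eqref{eq:sigma} still holds,
because $B_{\xi,\delta}\ge\omega$. Thus \eqref{eq:half} becomes
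\[
\E(V\mid\eta,\xi^*,\xi)\le C_5\Big(1+\kappa+\sum_j\eta_j^c\Big),
\]
and Lemma \ref{lem:local} gives the Lyapunov condition as before.

For each fixed set $S$, the analogue $q_S$ of \eqref{eq:q} is positive and
continuous in $(\tilde u,\tilde\xi)$. The accepted part of $\P_\delta$ has density
at least $\min_Sq_S$. This finite minimum is again positive and continuous, so
the minorization argument applies to it. This proves part 1.

\subsection{Total variation bound}
Run both algorithms from $\tilde x$ with the same $\eta$ and $\xi^*$, and couple
each remaining step maximally for as long as the two agree. We bound the
conditional probability that they separate at each step.

\emph{Steps 2 and 3.} By \eqref{eq:Delta} and $M_{t,\delta}\succeq I_N$, we have
$M_{t,\delta}\preceq M_t\preceq e^\kappa M_{t,\delta}$ for
$t\in\{\tilde\xi,\xi^*\}$. Therefore
\[
1\le|M_t|/|M_{t,\delta}|\le e^{N\kappa},\qquad
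1\le B_{t,\delta}/B_t\le e^\kappa .
\]
If $\xi^*\notin[a_\xi,b_\xi]$, both algorithms reject. Otherwise their log
acceptance ratios differ by at most $(N/2+k)\kappa$. So do their acceptance
probabilities, because $t\mapsto1\wedge e^t$ is $1$-Lipschitz. In step 3, the
exact density is at least $(B_\xi/B_{\xi,\delta})^k\ge1-k\kappa$ times the
approximate one, so the chains separate with probability at most $k\kappa$.

\emph{Step 4.} By Lemma \ref{lem:block}, it suffices to compare the two laws of
$u_{S^c}$. The approximate law is the prior. The exact law is the posterior under
the likelihood $y\sim\No(w,M_{\xi,\delta})$, obtained by integrating out $u_S$.
Its density relative to the prior is $e^H/\E e^H$, where
\[
H=y'M_{\xi,\delta}^{-1}w-\tfrac12w'M_{\xi,\delta}^{-1}w
\]
and $\E$ denotes the prior expectation. Using $H\le y'M_{\xi,\delta}^{-1}w$,
\[
\mathrm{KL}(\text{prior}\,\|\,\text{posterior})=\log\E e^H-\E H
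\le\tfrac12y'M_{\xi,\delta}^{-1}\Delta_\xi M_{\xi,\delta}^{-1}y
+\tfrac12\tr\Delta_\xi\le\tfrac12\kappa(1+\|y\|^2).
\]
By Pinsker's inequality, the chains separate with probability at most
$\frac12\{\kappa(1+\|y\|^2)\}^{1/2}$.

Add the three probabilities and take expectations. Jensen's inequality,
\eqref{eq:sigma} and $\E\kappa\le\bar\kappa$ give part 2. \qed

\begin{thebibliography}{99}

\bibitem{BT}
Ben-Tal, A. and Teboulle, M. (1990).
A geometric property of the least squares solution of linear equations.
\emph{Linear Algebra Appl.} 139, 165--170.

\bibitem{BCM}
Bhattacharya, A., Chakraborty, A. and Mallick, B. K. (2016).
Fast sampling with Gaussian scale mixture priors in high-dimensional regression.
\emph{Biometrika} 103, 985--991.

\bibitem{BKP}
Bhattacharya, S. K., Khare, K. and Pal, S. (2022).
Geometric ergodicity of Gibbs samplers for the Horseshoe and its regularized
variants. \emph{Electron. J. Stat.} 16. arXiv:2101.00366.

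\bibitem{BBJJ}
Biswas, N., Bhattacharya, A., Jacob, P. E. and Johndrow, J. E. (2022).
Coupling-based convergence assessment of some Gibbs samplers for high-dimensional
Bayesian regression with shrinkage priors.
\emph{J. R. Stat. Soc. Ser. B} 84. arXiv:2012.04798.

\bibitem{CM}
Ca\~nizo, J. A. and Mischler, S. (2023).
Harris-type results on geometric and subgeometric convergence to equilibrium for
stochastic semigroups. \emph{J. Funct. Anal.} 284. arXiv:2110.09650.

\bibitem{CPS}
Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010).
The horseshoe estimator for sparse signals. \emph{Biometrika} 97, 465--480.

\bibitem{HM}
Hairer, M. and Mattingly, J. C. (2011).
Yet another look at Harris' ergodic theorem for Markov chains.
In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI},
109--117. Birkh\"auser.

\bibitem{Ham}
Hamura, Y. (2025).
Geometric ergodicity of Gibbs algorithms for a normal model with a global-local
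shrinkage prior. arXiv:2503.00538.

\bibitem{JOB}
Johndrow, J. E., Orenstein, P. and Bhattacharya, A. (2017).
Bayes shrinkage at GWAS scale: Convergence and approximation theory of a scalable
MCMC algorithm for the horseshoe prior. arXiv:1705.00841.
Numbering refers to the arXiv version with this title. A revision appeared as
Scalable approximate MCMC algorithms for the horseshoe prior,
\emph{J. Mach. Learn. Res.} 21 (2020).

\bibitem{KH}
Khare, K. and Hobert, J. P. (2013).
Geometric ergodicity of the Bayesian lasso.
\emph{Electron. J. Stat.} 7, 2150--2163.

\bibitem{NS}
Nishimura, A. and Suchard, M. A. (2023).
Shrinkage with shrunken shoulders: Gibbs sampling shrinkage model posteriors with
guaranteed convergence rates. \emph{Bayesian Anal.} 18. arXiv:1911.02160.

\bibitem{PK}
Pal, S. and Khare, K. (2014).
Geometric ergodicity for Bayesian shrinkage models.
\emph{Electron. J. Stat.} 8, 604--645.

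\end{thebibliography}
\end{document}
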